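# Beyond the Noise Floor in John Ellipsoid Computation: Exact Identification from Sketched Leverage Scores and Near-Contact Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched leverage scores give fast approximations to the John ellipsoid of $\{x\in\mathbb R^d:\|Ax\|_\infty\le1\}$, where $A\in\mathbb R^{n\times d}$, but only to an accuracy set by the sketching error. The high-accuracy methods of Li, Yu, Jiang, Gao and Han (2026) need exact scores, a nondegenerate optimum, and a condition-dependent phase that identifies the contact rows. We show that noisy scores suffice for identification if a few rows can also be read exactly.

Let $N$ be the number of rows within relative distance $\sigma$ of touching the ellipsoid. For every $A$, we find a set of at most $N$ rows with *exactly* the same John ellipsoid. The algorithm reads $\tilde O(N)$ rows and makes $\tilde O(1/\sigma)$ queries, each returning leverage scores and a weighted Gram matrix with adversarial relative error $\sigma/8$. No power of $d$ and no other condition measure enters the query count. On every instance, the number of rows read is optimal up to logarithms and a constant factor in $\sigma$.

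As a consequence, suppose the facet offsets of an arbitrary polytope receive independent exponential or Laplace perturbations of constant relative scale. Then, with high probability, the exact contact set is found in $\tilde O(\mathrm{nnz}(A)+d^{\omega+1/2})$ arithmetic operations. Accuracy $\varepsilon$ costs a further $\tilde O(d^\omega)\log\log(1/\varepsilon)$.

## 1 Introduction

Fix a matrix $A\in\mathbb R^{n\times d}$ of rank $d$ with nonzero rows $a_1,\dots,a_n$. The *John ellipsoid* of $P=\{x:\|Ax\|_\infty\le1\}$ is the ellipsoid of largest volume inside $P$. Finding it is equivalent to D-optimal design and to enclosing the points $\pm a_i$ in an ellipsoid of least volume [Tod16]. Write it as $\{x:x^\top M^\star x\le1\}$, and put
$$v_i^\star=a_i^\top(M^\star)^{-1}a_i\le1 .$$
The rows with $v^\star_i=1$ form the *contact set* $S^\star$. They determine the ellipsoid, and all other rows can be discarded.

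**The noise floor.** Cohen, Cousins, Lee and Yang [CCLY19] obtain a $(1+\varepsilon)$-approximation from $O(\varepsilon^{-1}\log(n/d))$ leverage-score computations. Their method tolerates sketching, which is the basis of its fast implementations [CLS+25, WY24]. However, the sketches must become more precise as $\varepsilon$ decreases, so the running time is polynomial in $1/\varepsilon$.

Li, Yu, Jiang, Gao and Han [LYJ+26] show that the dependence on $\varepsilon$ is only doubly logarithmic once $S^\star$ is known. They leave three obstacles open. Their cost of finding $S^\star$ depends on the facial distance of a polytope of matrices. Their analysis excludes degenerate optima. Their algorithms need exact scores, so they cannot use sketching.

The standard route to identification gives up the speed of sketching. To discard every row with $v_i^\star\le1-\sigma$ by the test of Harman and Pronzato [HP07], one first solves the problem to accuracy about $\sigma^2/d$. The guarantee of [CCLY19] then calls for $d/\sigma^2$ rounds, up to a logarithm, with scores accurate to $\sigma^2/d$.

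**Our answer: read only the rows that nearly touch.** For $\sigma\in(0,1]$, define the *near-contact set* and its size by
$$S_\sigma=\{i:v_i^\star>e^{-\sigma}\},\qquad N_\sigma=|S_\sigma|\ge d .$$
We show that about $1/\sigma$ rounds, with scores accurate only to about $\sigma$, suffice to isolate $S^\star$ inside $S_\sigma$. Exact rows are needed only for a working set of size about $N_\sigma$. Up to logarithms, exact identification at margin $\sigma$ thus takes as many rounds as a mere $(1+\sigma)$-approximation takes in [CCLY19].

### 1.1 Our results

A *query with noise $\eta$* submits nonnegative row weights. It returns their Gram matrix and leverage scores, each up to an adversarial factor $e^{\pm\eta}$. A *read* returns one row exactly. Put $L=\log(2n/\sigma)$, and let $\omega>2$ be an admissible exponent of matrix multiplication. The notation $\tilde O$ hides powers of $\log(2n/(\sigma\beta))$, where $\beta$ is the failure probability, if there is one. It never hides a dependence on $\varepsilon$.

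**Theorem 1.1 (Identification from noisy scores; see Theorem 4.1).** *For every $A$ and $\sigma\in(0,1]$, a deterministic algorithm finds a set $S$ with*
$$S^\star\subseteq S\subseteq S_\sigma$$
*using $O(L^3/\sigma)$ queries with noise $\sigma/8$ and $O(N_\sigma L^2)$ reads. It does not need to know $N_\sigma$.*

The rows in $S$ have the same John ellipsoid as $A$, so all further work involves only those rows. The second result shows that the near-contact count is the right parameter for each individual instance.

**Theorem 1.2 (The reads are necessary; see Theorem 5.1).** *Suppose an algorithm approximates $M^\star$ within a factor $e^{\eta/4}$ on all inputs, using queries with noise $\eta$. Then on every $A$ it reads at least $N_{\eta/2}/3$ rows in expectation, however many queries it makes.*

**Corollary 1.3 (Time and passes; see Corollaries 4.2 and 4.3).** *For every $A$ and $\sigma$, a $(1+\varepsilon)$-John design can be computed with high probability in*
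$$\tilde O\big(\sigma^{-3}(\mathrm{nnz}(A)+d^\omega)+\sigma^{-1}N_\sigma^{\omega+1/2}\big)+O\big(N_\sigma^{\omega+1/2}\log(2N_\sigma/\varepsilon)\big)$$
*operations. Alternatively, $S$ can be found deterministically in $\tilde O(1/\sigma)$ streaming passes with $\tilde O(N_\sigma d+d^2/\sigma)$ real numbers of memory.*

Random perturbation makes $N_\sigma$ small, whatever the original polytope.

**Theorem 1.4 (Perturbed polytopes; see Theorem 6.4).** *Multiply the rows of an arbitrary matrix by $e^{\xi_i/2}$, where the $\xi_i$ are independent exponential or Laplace variables of scale $\sigma\le1$. With high probability, the contact set of the resulting matrix $A$ is found exactly in*
$$\tilde O\big(\sigma^{-3}\,\mathrm{nnz}(A)+\sigma^{-\omega-3/2}d^{\omega+1/2}\big)$$
*operations. Another $\tilde O((d/\sigma)^\omega)\log\log(4/\varepsilon)$ operations give every optimal weight to relative error $\varepsilon$.*

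Theorem 6.4 also covers Gaussian perturbations, with a correspondingly smaller $\sigma$.

| Method | Passes over $A$ | Score accuracy | Notes |
|---|---|---|---|
| [CCLY19] with [HP07] | $\tilde O(d/\sigma^2)$ | $O(\sigma^2/d)$ | |
| [TY07] with [HP07] | $O(d^2/\sigma^2)$ | exact | |
| [Cla95] | $O(d^2\log n)$ expected | exact | no margin needed; exact subproblems |
| [LYJ+26] | condition-dependent | exact | nondegenerate optimum |
| **This work** | $\tilde O(1/\sigma)$ | $\sigma/8$ | working set of $\tilde O(N_\sigma)$ rows |

*Table 1. Cost of discarding all rows outside $S_\sigma$ without changing the John ellipsoid.*

**Discussion of the results.** The main new ingredient is Lemma 3.2, a linear convergence statement whose rate depends only on $\sigma$ and logarithms. The small interior-point solver is standard, and the final Newton phase is that of [LYJ+26].

Our bounds are useful when $N_\sigma\ll n$. On some inputs every row touches, and nothing can be discarded. Our model also differs from the pure score oracle of [LYJ+26], because it supplies approximate Gram matrices and exact reads. We therefore do not claim to settle their identification problem in that oracle as posed. All running times count operations on real numbers.

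### 1.2 Technical overview

**The missing mass (Section 3).** Noisy scores cannot resolve a small duality gap, so we measure progress differently. We keep a working set $U$ of rows that have been read. Its *missing mass* is the weight that a fixed optimal design places outside $U$.

Given a bound $\mu$ on the missing mass, we give the unread rows small trial weights, of total less than $\mu$. Each round optimizes the weights on $U$ accurately against an approximate Gram matrix of the trial weights. It then multiplies each trial weight by its noisy score and by an extra factor $e^{\sigma/2}$. A row is read when its trial weight exceeds about $\mu/N_\sigma$.

**Why the noise does no lasting harm.** The noise acts only on the unread rows, whose relevant weight is on the scale of $\mu$. Its effect therefore shrinks with the missing mass. The extra factor pushes missing contact rows upward, and the slack of the rows outside $S_\sigma$ pays for it. One telescoping inequality shows that $O(L/\sigma)$ rounds halve the missing mass while reading $O(N_\sigma L)$ rows.

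**Identification (Section 4).** After $O(L)$ halvings, the ellipsoid of $U$ is spectrally close to the true one. One more noisy query then separates $S^\star$ from the complement of $S_\sigma$.

**Lower bound and perturbations (Sections 5 and 6).** Slightly lengthening a near-contact row changes the ellipsoid but is invisible to noisy queries. For perturbed inputs, we describe the John ellipsoid up to a factor $e^{\sigma}$ by naming $\tilde O(d/\sigma)$ rows. A union bound over descriptions then controls $N_\sigma$.

### 1.3 Related work

**Leverage-score algorithms.** Besides the approximation algorithms above, there are high-precision algorithms for $\ell_p$ Lewis weights [FLPS22, GSZ26]. Their iteration counts grow polynomially in $p$, and the John ellipsoid is the case $p=\infty$. Our streaming implementation borrows from [WY24] the idea of recomputing weights from stored quadratic forms.

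**Screening and working sets.** Active sets [SF04], safe elimination [HP07], and combinations of multiplicative and exchange steps [Yu11] are established tools for this problem. Alternating between reweighting and solving a small instance goes back to Clarkson [Cla95]. Assadi [Ass24] uses that pattern to approximate matchings in $O(\log n/\varepsilon)$ passes. The logarithmic potential that we telescope is familiar from Arimoto's analysis of channel capacity [Ari72]. We know of no earlier dimension-free pass bound for exact identification at a given margin.

**Smoothed analysis.** The framework is due to Spielman and Teng [ST04]. Rademacher and Shu [RS20] show that facial distances can be exponentially small even for Gaussian polytopes, which is a reason to avoid that parameter. Section 6 uses three standard devices: sample compression [FW95], rank-one updates in the log-determinant divergence [KSD09], and a leave-one-out gap argument in the style of [BV06].

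## 2 Preliminaries

**Notation.** For $w\in\mathbb R^n$, put
$$M(w)=\sum_iw_ia_ia_i^\top,\qquad v_i(w)=a_i^\top M(w)^{-1}a_i,\qquad F(w)=\sum_iw_i-\log\det M(w).$$
We set $F=+\infty$ unless $M(w)\succ0$. For $w\ge0$ with $M(w)\succ0$, we have $w_iv_i(w)\le1$ and $\sum_iw_iv_i(w)=d$. A *$(1+\varepsilon)$-John design*, for $0<\varepsilon\le1$, is a probability vector $p$ with $\max_iv_i(p)\le(1+\varepsilon)d$.

Write $B\approx_\eta C$ if $e^{-\eta}C\preceq B\preceq e^\eta C$, and use the same notation for scalars. Put $X^\star=(M^\star)^{-1}$ and
$$D(M)=\operatorname{tr}(X^\star M)-d-\log\det(X^\star M)\ge0 .$$

**The oracle and cost model.** A query with noise $\eta$ submits $u\ge0$. It returns a matrix $B\approx_\eta M(u)$ and, if $M(u)\succ0$, numbers $\tilde v_i\approx_\eta v_i(u)$ for all $i$. Errors may depend on the whole history. A read of $i$ returns $a_i$.

### 2.1 External results

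**Fact 2.1 (Optimality [Tod16]).** *A vector $w\ge0$ minimizes $F$ over $\mathbb R^n_{\ge0}$ if and only if $v_i(w)\le1$ for all $i$, with equality whenever $w_i>0$. Every minimizer has $M(w)=M^\star$ and $\sum_iw_i=d$.*

Fix any minimizer $w^\star$, and put $F^\star=F(w^\star)$. By Fact 2.1, every set of rows containing $S^\star$ has the same $M^\star$.

**Fact 2.2 (Newton's method [Nes18, §§5.1–5.2]).** *Let a standard self-concordant function have nondegenerate Hessian and attain its minimum. At a point with Newton decrement $\lambda<1$, the full Newton step stays in the domain and gives decrement at most $(\lambda/(1-\lambda))^2$. With damping, Newton's method reduces an objective gap of at most $1$ to $\delta<1$ in $O(1+\log\log(4/\delta))$ steps.*

**Fact 2.3 (Sketching [NN13, DMMW12]).** *A query with noise $\eta$ can be answered with probability $1-\beta$ in $O(\eta^{-2}(\mathrm{nnz}(A)+d^\omega))\cdot\operatorname{polylog}(n/(\eta\beta))$ operations.*

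The implementation applies a sparse subspace embedding to $\operatorname{diag}(u)^{1/2}A$ to obtain $B$. It then estimates each $a_i^\top B^{-1}a_i$ by a Johnson–Lindenstrauss projection.

**Fact 2.4 (Approximate coresets [KY05, TY07]).** *For $\sigma\in(0,1]$, some $(1+\sigma)$-John design has support of size $O(d/\sigma+d\log d)$.*

### 2.2 Basic estimates and a small solver

The next two lemmas are proved in Appendix A.

**Lemma 2.5.** *Suppose $M(w)\succ0$.*

*(a) $F(w)-F^\star=D(M(w))+\sum_iw_i(1-v_i^\star)$.*

*(b) If $M\succ0$ and $D(M)\le\delta\le1/3$, then the eigenvalues $e^{s_j}$ of $X^\star M$ satisfy $\sum_js_j^2\le3\delta$. In particular, $M\approx_{2\sqrt\delta}M^\star$.*

*(c) For every $w'$,*
$$F(w)-F(w')\le\sum_iw_i(1-v_i(w))+\sum_iw_i'(v_i(w)-1).$$

*(d) Suppose $w\ge0$. Deleting the weights of rows that have $v_i(w)\le1$ and total weight $m\le1/2$ increases $F$ by at most $m^2$.*

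**Lemma 2.6 (Solver on a working set).** *Let $U$ be a set of $k$ known rows, let $B\succeq0$ satisfy $B+M(\mathbf 1_U)\succ0$, and let $\delta\in(0,1)$. A deterministic procedure $\mathrm{Solve}(B,U,\delta)$ finds $z$, positive on $U$ and zero elsewhere, such that $x_i=a_i^\top(B+M(z))^{-1}a_i$ satisfies*
$$x_i\le1\quad(i\in U),\qquad\sum_{i\in U}z_i(1-x_i)\le\delta. \tag{2.1}$$
*It uses $O((k+d)^{\omega+1/2}\log(2(k+d)/\delta))$ operations.*

When $B=0$, Lemma 2.5(c) and (2.1) give
$$F(z)\le F(w')+\delta\qquad\text{for all }w'\ge0\text{ supported on }U. \tag{2.2}$$

## 3 Halving the missing mass

Throughout this section, queries have noise $\eta=\sigma/8$. The *missing mass* of a set $U$ is
$$m(U)=\sum_{i\notin U}w_i^\star .$$
It appears only in the analysis. The algorithm receives a guess $\mu\le d$ for $m(U)$ and a guess $K\ge d$ for $N_\sigma$.

> **Algorithm 1: $\mathrm{Halve}(U,\mu,K)$**
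>
> Set $\theta=\mu/(64K)$, $\Lambda=2+\log(n/\theta)$ and $T=\lceil16\Lambda/\sigma\rceil$. Set $u_i=\theta/n$ for $i\notin U$ and $u_i=0$ for $i\in U$. Repeat the following $T$ times, then return $U$.
>
> 1. Query $u$ to obtain $B\approx_\eta M(u)$.
> 2. Compute $z=\mathrm{Solve}(B,U,\sigma\theta)$.
> 3. Query $u+z$ to obtain scores $\tilde v$.
> 4. For each $i\notin U$, replace $u_i$ by $u_i^+=e^{\sigma/2}\tilde v_iu_i$.
> 5. Read each $i\notin U$ with $u_i^+>\theta$, add it to $U$, and set $u_i=0$.
>
> If step 5 would bring the number of rows added in this call above $20\sigma TK$, report failure instead.

At the start of each round, $0<u_i\le\theta$ for every $i\notin U$. Hence $B+M(\mathbf 1_U)\succ0$ and $M(u+z)\succ0$, so all steps are defined.

The analysis starts from the following inequality. Its first step is a form of the Ball–Barthe inequality [Bar98].

**Lemma 3.1.** *For every $X\succ0$,*
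$$\sum_iw_i^\star\log(a_i^\top Xa_i)\ge d-\operatorname{tr}(X^\star X^{-1}).$$

*Proof.* Put $b_i=(X^\star)^{1/2}a_i$ and $Y=(M^\star)^{1/2}X(M^\star)^{1/2}$. Then $a_i^\top Xa_i=b_i^\top Yb_i$ and $\sum_iw_i^\star b_ib_i^\top=I$. Also $\|b_i\|=1$ whenever $w_i^\star>0$. For these $i$, Jensen's inequality in an eigenbasis of $Y$ gives $\log(b_i^\top Yb_i)\ge b_i^\top(\log Y)b_i$. The weighted sum is therefore at least
$$\operatorname{tr}\log Y\ge\operatorname{tr}(I-Y^{-1})=d-\operatorname{tr}(X^\star X^{-1}).\qquad\blacksquare$$

**Lemma 3.2 (Halving).** *If $K\ge N_\sigma$ and $m(U)\le\mu\le d$, then Algorithm 1 does not fail, and it returns a set of missing mass at most $\mu/2$.*

*Proof.* We analyze the algorithm without its failure rule and show that the rule would never apply. For $t=0,\dots,T-1$, let $U_t$ be the working set at the start of round $t$. Let $W_t=\sum_iu_i$ at that time, and let $P_t$ be the sum of $u_i^+$ over the rows added in round $t$. Write $U_T$ and $W_T$ for the final values. Then
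$$\sum_{i\notin U_t}u_i^+=W_{t+1}+P_t .$$

Fix a round, and put
$$X=(B+M(z))^{-1},\qquad x_i=a_i^\top Xa_i,\qquad\alpha=e^{-7\sigma/8}.$$
Since $B+M(z)\approx_\eta M(u+z)$, we have $\tilde v_i\approx_{2\eta}x_i$ for every $i$. We apply Lemma 3.1 to this $X$.

*Step 1: the right side of Lemma 3.1.* It equals
$$\operatorname{tr}\big((X-X^\star)(B+M(z))\big)=\operatorname{tr}(XB)-\operatorname{tr}(X^\star B)+\sum_{i\in U_t}z_i(x_i-v_i^\star).$$
The last sum is at least $-\sigma\theta$, by (2.1) and $v_i^\star\le1$. The first trace satisfies
$$\operatorname{tr}(XB)\ge e^{-\eta}\sum_iu_ix_i\ge e^{-3\eta}\sum_iu_i\tilde v_i=\alpha(W_{t+1}+P_t).$$
For the second trace, note that $v_i^\star\le e^{-\sigma}$ outside $S_\sigma$, and that $S_\sigma$ carries trial weight at most $K\theta$. Hence
$$\operatorname{tr}(X^\star B)\le e^\eta\sum_iu_iv_i^\star\le e^\eta\big(e^{-\sigma}W_t+(1-e^{-\sigma})K\theta\big)\le\alpha W_t+2\sigma K\theta .$$
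So the right side is at least $\alpha(W_{t+1}-W_t+P_t)-3\sigma K\theta$.

*Step 2: the left side of Lemma 3.1.* Rows in $U_t$ have $\log x_i\le0$. Every other row satisfies
$$\log x_i\le\log\tilde v_i+2\eta=\log(u_i^+/u_i)-\sigma/4 .$$
Combining this with Step 1 gives
$$\alpha(W_{t+1}-W_t+P_t)+\frac\sigma4\,m(U_t)\le\sum_{i\notin U_t}w_i^\star\log\frac{u_i^+}{u_i}+3\sigma K\theta. \tag{3.1}$$

*Step 3: summing over rounds.* For $i\notin U_t$ we have $z_i=0$, and so
$$u_i^+\le e^{\sigma/2+\eta}\,u_iv_i(u+z)\le e .$$
For a fixed $i\notin U_0$, the terms $\log(u_i^+/u_i)$ telescope over the rounds in which $i$ is outside the working set. Their sum is at most $\log(en/\theta)=\Lambda-1$. These rows have total optimal weight at most $\mu$. Moreover $W_0\le\theta\le\mu$ and $W_T\ge0$. Summing (3.1) therefore yields
$$\alpha\sum_{t<T}P_t+\frac\sigma4\sum_{t<T}m(U_t)\le\mu\Lambda+\frac{3T\sigma\mu}{64}\le\frac{T\sigma\mu}8 .$$

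Both sums on the left are nonnegative. Since $m(U_t)$ is nonincreasing, the second sum gives $m(U_T)\le\mu/2$. Each added row contributes more than $\theta$ to the first sum. The number of added rows is thus at most
$$\frac{T\sigma\mu}{8\alpha\theta}=\frac{8\sigma TK}{\alpha}\le20\sigma TK.\qquad\blacksquare$$

## 4 Identification and the accuracy phase

We repeat the halving step and then test the result. The test is sound even when the guess $K$ is too small, so $K$ can be found by doubling.

> **Algorithm 2: $\mathrm{Identify}(\sigma)$**
>
> Set $\mu_0=\sigma^2/(256d)$. For $K=d,2d,4d,\dots$:
>
> 1. Set $U=\emptyset$ and $\mu=d$. While $\mu>\mu_0$, replace $U$ by $\mathrm{Halve}(U,\mu,K)$ and $\mu$ by $\mu/2$.
> 2. Compute $z=\mathrm{Solve}(0,U,\mu_0^2)$. Query $z$, and put $S=\{i:\tilde v_i\ge e^{-\sigma/2}\}$.
> 3. If $|S|\le K$, read the rows in $S$ and compute their exact scores $v_i(z)$. If all are at most $e^{3\mu_0}$, return $S$.
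>
> Move to the next $K$ if Halve fails, if the rows in $U$ have rank below $d$ at step 2, or if step 3 does not return.

**Theorem 4.1 (Identification).** *For every $A$, every $\sigma\in(0,1]$, and all answers with noise $\sigma/8$, Algorithm 2 returns a set $S$ with $S^\star\subseteq S\subseteq S_\sigma$. It makes $O(L^3/\sigma)$ queries and $O(N_\sigma L^2)$ reads. Its other work is $\tilde O(\sigma^{-1}(n+N_\sigma^{\omega+1/2}))$.*

*Proof.* We first note that
$$M(z)\approx_{\sigma/4}M^\star\quad\Longrightarrow\quad S^\star\subseteq S\subseteq S_\sigma. \tag{4.1}$$
Indeed, the hypothesis gives $\tilde v_i\approx_{3\sigma/8}v_i^\star$. Contact rows then pass the threshold $e^{-\sigma/2}$, and every row that passes has $v_i^\star\ge e^{-7\sigma/8}$.

*Any returned set is correct.* Rows outside $S$ have $v_i(z)\le e^{-3\sigma/8}<1$. If step 3 returns, then $v_i(z)\le e^{3\mu_0}$ for all $i\in[n]$. By Lemma 2.5(c) and (2.1),
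$$F(z)-F^\star\le\mu_0^2+d(e^{3\mu_0}-1)\le4d\mu_0=\sigma^2/64 .$$
Lemma 2.5(a,b) gives $M(z)\approx_{\sigma/4}M^\star$, and (4.1) applies.

*The algorithm returns once $K\ge N_\sigma$.* Initially $m(\emptyset)=d$. By Lemma 3.2, step 1 ends with $m(U)\le\mu_0$. By Lemma 2.5(d), the restriction of $w^\star$ to $U$ has objective at most $F^\star+\mu_0^2$. In particular, the rows in $U$ have rank $d$.

Equation (2.2) now gives $F(z)-F^\star\le2\mu_0^2$, so $M(z)\approx_{3\mu_0}M^\star$. Every score $v_i(z)$ is therefore at most $e^{3\mu_0}$. Since $3\mu_0\le\sigma/4$, (4.1) gives $|S|\le N_\sigma\le K$. Thus step 3 returns.

*Cost.* Every guess tried satisfies $K\le2N_\sigma\le2n$, so there are $O(L)$ guesses. Each makes $O(L)$ calls to Halve, with $\Lambda=O(L)$ and $T=O(L/\sigma)$. This gives $O(L^3/\sigma)$ queries.

The failure rule limits each call to $O(KL)$ reads, even when $K$ is too small. One guess therefore reads $O(KL^2)$ rows, and the sum over $K$ is geometric. Each round costs $O(n)$ operations plus one call to Solve on $O(KL^2)$ rows, with $\log(1/\delta)=O(L)$. ∎

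If every non-contact row has $v_i^\star\le e^{-\sigma}$, the output is exactly $S^\star$. In terms of the complementarity slack $\gamma_{\rm sc}$ of [LYJ+26], one may take $\sigma=\gamma_{\rm sc}/d$. The optimal weights may be tiny or non-unique, and the matrices $a_ia_i^\top$ on the contact set may be linearly dependent.

**Corollary 4.2 (Running time).** *For every $A$ and $\sigma\in(0,1]$, with probability $1-\beta$, the set $S$ is found in*
$$\tilde O\big(\sigma^{-3}(\mathrm{nnz}(A)+d^\omega)+\sigma^{-1}N_\sigma^{\omega+1/2}\big)$$
*operations. For any $\varepsilon\in(0,1]$, a further $O(N_\sigma^{\omega+1/2}\log(2N_\sigma/\varepsilon))$ operations give a $(1+\varepsilon)$-John design and a matrix $Q\approx_{\varepsilon/4}M^\star$.*

*Proof.* Answer each query by Fact 2.3, using fresh randomness, and take a union bound. Note that $n\le\mathrm{nnz}(A)$.

Next compute $z=\mathrm{Solve}(0,S,\varepsilon^2/64)$. Since $w^\star$ is supported on $S$, equation (2.2) and Lemma 2.5(a,b) give $Q=M(z)\approx_{\varepsilon/4}M^\star$. By (2.1), $\sum_iz_i\le d+\varepsilon^2/64$. Hence $p=z/\sum_iz_i$ satisfies, for all $i\in[n]$,
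$$v_i(p)\le e^{\varepsilon/4}(d+\varepsilon^2/64)\le(1+\varepsilon)d.\qquad\blacksquare$$

**Corollary 4.3 (Streaming).** *If the rows arrive in a stream, $S$ and its rows can be found deterministically in $O(L^3/\sigma)$ passes, storing $O(N_\sigma dL^2+d^2L/\sigma)$ real numbers.*

*Proof.* Use exact answers. Within a call to Halve, store the working set and the matrices $X_0,X_1,\dots$ from previous rounds. When a row $i\notin U$ arrives in round $t$, its trial weight is
$$u_i=\frac\theta n\prod_{s<t}\big(e^{\sigma/2}a_i^\top X_sa_i\big).$$
A round therefore takes $O(1)$ passes, as does the final test. Inside Solve, use conjugate gradients for the Newton systems. This terminates exactly in real arithmetic, and each Hessian–vector product needs $O(|U|d+d^2)$ memory. ∎

## 5 The near-contact rows must be read

**Theorem 5.1 (Lower bound on every instance).** *Let $\eta\in(0,1]$. Suppose a randomized algorithm outputs $Q\approx_{\eta/4}M^\star$ with probability at least $2/3$, for every input and all answers with noise $\eta$. Then for every $A$, when its queries happen to be answered exactly, it reads at least $N_{\eta/2}(A)/3$ rows in expectation.*

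*Proof.* Fix $i\in S_{\eta/2}$. Obtain $A'$ from $A$ by replacing $a_i$ with $e^{\eta/2}a_i$. For every $u\ge0$,
$$M(u)\preceq M'(u)\preceq e^\eta M(u).$$
It follows that $v_j'(u)\approx_\eta v_j(u)$ for all $j$, including $j=i$. Thus exact answers for $A$ are valid noisy answers for $A'$.

Let $X'$ be the inverse of the John matrix of $A'$. Then $a_i^\top X'a_i\le e^{-\eta}$, whereas $a_i^\top X^\star a_i>e^{-\eta/2}$. Hence $X'\not\approx_{\eta/2}X^\star$, and no output is correct for both inputs.

Run the algorithm on both inputs with the same answers and random choices. The runs agree unless row $i$ is read. Let $r$ be the probability that it is read. The event that it is not read contains two disjoint events, correctness for $A$ and correctness for $A'$, each of probability at least $2/3-r$. So $2(2/3-r)\le1-r$, which gives $r\ge1/3$. Sum over $i\in S_{\eta/2}$. ∎

For noise $\eta\le1/8$, the number of reads needed therefore lies between $N_{\eta/2}/3$ and $\tilde O(N_{8\eta})$.

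**Remark 5.2 (An obstacle to input-sparsity time on all inputs).** Let $G$ be the adjacency matrix of a graph on $[d]$, and let $Y_1,\dots,Y_n$ be nonempty vertex sets. Put $X_0=I+G/(2d)$. Take as rows the $d$ rows of a matrix $R$ with $R^\top R=X_0^{-1}$, together with the vectors $y_k=\mathbf 1_{Y_k}/\sqrt{|Y_k|}$.

If no $Y_k$ contains an edge, Fact 2.1 gives $X^\star=X_0$. Otherwise some $k$ has $y_k^\top X_0y_k\ge1+d^{-2}$, although $y_k^\top X^\star y_k\le1$. A matrix $Q\approx_{1/(5d^2)}M^\star$ distinguishes the two cases. So a high-accuracy algorithm taking $\tilde O(\mathrm{nnz}(A)+\mathrm{poly}(d))$ time on *all* inputs would solve this unbalanced triangle-detection problem in $\tilde O(\sum_k|Y_k|+\mathrm{poly}(d))$ time.

## 6 Perturbed polytopes: input-sparsity time

Assume $n\ge2$. A random matrix with independent nonzero rows and rank $d$ almost surely is *$\sigma$-smoothed*, for $\sigma\in(0,1]$, if the following holds. For every $i$ and every fixed $X\succ0$, the tail function
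$$G_i(y)=\Pr[\log(a_i^\top Xa_i)>y]$$
is such that $\log(G_i(y)+1/n)$ is $(1/\sigma)$-Lipschitz in $y$.

Appendix A.3 verifies these examples, with $\sigma$ capped at $1$.

- **Perturbed offsets.** Take $a_i=e^{\xi_i/2}\bar a_i$, with the nonzero rows $\bar a_i$ of any rank-$d$ matrix. Exponential or Laplace $\xi_i$ of scale $\sigma$ qualify. Gaussian $\xi_i$ of standard deviation $s$ qualify with $1/\sigma=O(\sqrt{\log n}/s)$. These perturbations preserve sparsity.
- **Perturbed entries.** Take $a_i=\bar a_i+\rho g_i$, with $\|\bar a_i\|\le1$ and standard Gaussian $g_i$. This qualifies with $1/\sigma=O(\sqrt{d\log n}+\log n+\sqrt{\log n}/\rho)$.

### 6.1 Few rows nearly touch

**Lemma 6.1.** *If $A$ is $\sigma$-smoothed, then with probability at least $1-\beta$,*
$$N_\sigma=O\big((d/\sigma+d\log d)\log n+\log(1/\beta)\big).$$

*Proof. Step 1: a short description.* By Fact 2.4 and Lemma 2.5(c), some set $C$ of $O(d/\sigma+d\log d)$ rows supports weights of objective at most $F^\star+\sigma d$. Let $M$ be the John matrix of these rows. Lemma 2.5(a) gives $D(M)\le\sigma d$.

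Write $x_i=a_i^\top M^{-1}a_i$. While some $i$ has $x_i\not\approx_\sigma v_i^\star$, update
$$M\leftarrow M+s\,a_ia_i^\top/x_i ,$$
where $s=\sigma/4$ if $x_i>v_i^\star$, and $s=-\sigma/4$ otherwise. The matrix stays positive definite, and $D(M)$ changes by
$$s\,v_i^\star/x_i-\log(1+s).$$
In the first case $v_i^\star/x_i\le1-\sigma/2$, so the change is at most $-\sigma^2/8+\sigma^2/32$. In the second case $v_i^\star/x_i\ge1+\sigma$, so it is at most $-\sigma^2/4+\sigma^2/16$. Each update lowers $D$ by at least $\sigma^2/16$, and there are at most $16d/\sigma$ updates.

The final matrix satisfies $\log x_i\le\sigma$ for all $i$, and $\log x_i>-2\sigma$ on $S_\sigma$. It is specified by the set $C$ and the sequence of signed updates. This is a word of length at most $k=O(d/\sigma+d\log d)$ over $[n]\times\{0,+,-\}$. There are at most $(3n+1)^k$ such words.

*Step 2: a union bound.* Fix a word and condition on the rows it names. Discard it if its set $C$ has rank below $d$. Otherwise its matrix is now fixed, and the variables $y_i=\log x_i$ for the unnamed rows are independent.

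Put $\lambda=e^{-3}$. Smoothness gives $\lambda G_i(-2\sigma)\le G_i(\sigma)+1/n$, and hence
$$\mathbb E\big[\mathbf 1_{\{y_i\le\sigma\}}(1+\lambda)^{\mathbf 1_{\{y_i>-2\sigma\}}}\big]\le1-G_i(\sigma)+\lambda G_i(-2\sigma)\le1+1/n .$$
Multiply these bounds over the unnamed rows. The probability that all of them have $y_i\le\sigma$, while at least $r$ have $y_i>-2\sigma$, is at most $e(1+\lambda)^{-r}$. By Step 1,
$$\Pr[N_\sigma\ge k+r]\le e\,(3n+1)^k(1+\lambda)^{-r}.\qquad\blacksquare$$

### 6.2 Reaching the optimal face

Let $X_{-i}$ be the inverse of the John matrix after deleting row $i$, and put $\ell_i=\log(a_i^\top X_{-i}a_i)$. Set $\ell_i=+\infty$ if the deletion lowers the rank. For $\gamma\in(0,1]$, call $A$ *$\gamma$-separated* if $|\ell_i|\ge\gamma$ for all $i$.

For a $\sigma$-smoothed matrix, condition on all rows except $i$. Either $\ell_i=+\infty$, or $\ell_i$ has density at most $2/\sigma$. Therefore
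$$\Pr[A\text{ is not }\gamma\text{-separated}]\le4n\gamma/\sigma. \tag{6.1}$$

Write $\|h\|_\star=\|(X^\star)^{1/2}M(h)(X^\star)^{1/2}\|_F$.

**Lemma 6.2.** *If $A$ is $\gamma$-separated, then $v_i^\star\le e^{-\gamma}$ outside $S^\star$, and $w_i^\star>0$ on $S^\star$. Every $h$ supported on $S^\star$ satisfies*
$$\|h\|_\star\ge\frac\gamma2\max_{i\in S^\star}\frac{|h_i|}{w_i^\star}. \tag{6.2}$$
*In particular, the optimal weights are unique.*

*Proof.* If $\ell_i<0$, the optimal weights without row $i$ satisfy Fact 2.1 for all of $A$. Then $X^\star=X_{-i}$, and $v_i^\star=e^{\ell_i}\le e^{-\gamma}$.

If $0<\ell_i<\infty$, then $a_i^\top X_{-i}a_i\ge e^\gamma a_i^\top X^\star a_i$. So $X^\star X_{-i}^{-1}$ has an eigenvalue at most $e^{-\gamma}$. By Lemma 2.5(a), applied to the optimum without row $i$, every $w\ge0$ with $w_i=0$ satisfies
$$F(w)-F^\star\ge D(X_{-i}^{-1})\ge e^{-\gamma}-1+\gamma\ge\gamma^2/3. \tag{6.3}$$
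The bound $F(w)-F^\star\ge\gamma^2/3$ is trivial when $\ell_i=\infty$. Thus $\ell_i>0$ implies $w_i^\star>0$, and $S^\star=\{i:\ell_i>0\}$.

To prove (6.2), scale $h\ne0$, changing its sign if necessary, so that the maximum equals $1$ and $w^\star_i+h_i=0$ for some $i\in S^\star$. Then $w^\star+h\ge0$. Suppose $\|h\|_\star<\gamma/2$. Using Lemma 2.5(a) and $x-\log(1+x)\le x^2$ for $|x|\le1/2$, we get
$$F(w^\star+h)-F^\star=D(M^\star+M(h))\le\|h\|_\star^2<\gamma^2/4 .$$
This contradicts (6.3). ∎

The last phase is the facial Newton method of [LYJ+26], written for unnormalized weights.

**Lemma 6.3.** *Suppose $A$ is $\gamma$-separated, and we are given $\gamma$ and a set $S\supseteq S^\star$ of $k$ rows. Then $S^\star$ can be found in $O(k^{\omega+1/2}\log(2k/\gamma))$ operations. A further $O(k^\omega\log\log(16/(\gamma\varepsilon)))$ operations give $w$ with $|w_i-w_i^\star|\le\varepsilon w_i^\star/4$ for all $i$. Its normalization is a $(1+\varepsilon)$-John design.*

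*Proof.* Put $\delta=(\gamma/100)^2$ and $z=\mathrm{Solve}(0,S,\delta)$. By (2.2), both terms in Lemma 2.5(a) are at most $\delta$. Thus $M(z)\approx_{\gamma/50}M^\star$, and Lemma 6.2 gives
$$S^\star=\{i\in S:v_i(z)\ge e^{-\gamma/2}\}.$$
The weight of $z$ outside $S^\star$ is at most $\delta/(1-e^{-\gamma})\le2\delta/\gamma$. Delete it. By Lemma 2.5(d), the objective gap stays below $1$.

Now consider $F$ on $\{w\in\mathbb R^{S^\star}:M(w)\succ0\}$, allowing negative coordinates. There $F(w)-F^\star=D(M(w))$, so $w^\star$ is the minimizer. The function is standard self-concordant, and its Hessian is nondegenerate by (6.2). Use Fact 2.2 to reach gap $(\gamma\varepsilon/16)^2$. Each step costs $O(k^\omega)$, since $k\ge d$.

The numbers $s_j$ of Lemma 2.5(b) now satisfy $(\sum_js_j^2)^{1/2}\le\sqrt3\,\gamma\varepsilon/16$. Hence
$$\|w-w^\star\|_\star=\Big(\sum_j(e^{s_j}-1)^2\Big)^{1/2}\le\gamma\varepsilon/8 .$$
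Inequality (6.2) gives the relative error bound, and in particular $w\ge0$. After normalization, every score is at most $d(1+\varepsilon/4)/(1-\varepsilon/4)\le(1+\varepsilon)d$. ∎

### 6.3 The smoothed running time

**Theorem 6.4.** *Let $A$ be $\sigma$-smoothed, and let $\sigma$ and $\beta\in(0,1/2)$ be given. With probability at least $1-\beta$, the contact set $S^\star$ is found using $O(L^3/\sigma)$ sketched queries, $\tilde O(d/\sigma)$ reads, and a total of*
$$\tilde O\big(\sigma^{-3}\,\mathrm{nnz}(A)+\sigma^{-\omega-3/2}d^{\omega+1/2}\big)$$
*operations. On the same event, for every $\varepsilon\in(0,1]$, another $\tilde O((d/\sigma)^\omega)\log\log(4/\varepsilon)$ operations give a $(1+\varepsilon)$-John design and every optimal weight to relative error $\varepsilon$.*

*Proof.* Put $\gamma=\beta\sigma/(12n)$. Allow failure probability $\beta/3$ for each of three events: the bound $N_\sigma=\tilde O(d/\sigma)$ of Lemma 6.1, $\gamma$-separation by (6.1), and validity of all the sketches. Apply Corollary 4.2 to find $S$, and then apply Lemma 6.3. The term $\sigma^{-3}d^\omega$ is absorbed because $\omega+3/2>3$. ∎

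## 7 Discussion and open problems

**What noisy scores can do.** The error of a sketch determines which rows must be read exactly. It does not limit the final accuracy. With noise $\eta$, the rows within $O(\eta)$ of contact must be read, and reading a polylogarithmic multiple of their number suffices. Degeneracy of the optimum has no further effect on this reduction.

**Where the problem now stands.** Two questions remain.

**Open Problem 7.1.** Are $\Omega(1/\sigma)$ queries with noise $\sigma/8$ necessary, up to logarithms, when only $\tilde O(N_\sigma)$ reads are allowed? Theorem 5.1 bounds reads and says nothing about queries.

**Open Problem 7.2.** With exact queries, can the query count be made polylogarithmic in $n/\sigma$ while reading only $\mathrm{poly}(N_\sigma)\cdot\mathrm{polylog}(n/\sigma)$ rows?

## Appendix A Deferred proofs

### A.1 The basic estimates (Lemma 2.5)

(a) Substitute $F^\star=d-\log\det M^\star$ and $\operatorname{tr}(X^\star M(w))=\sum_iw_iv_i^\star$.

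(b) We have $D(M)=\sum_j(e^{s_j}-1-s_j)$, with nonnegative terms. A term with $s_j<-1$ would exceed $1/e>1/3$. For $s\ge-1$, we have $e^s-1-s\ge s^2/2+s^3/6\ge s^2/3$.

(c) This is convexity of $F$, whose gradient has coordinates $1-v_i(w)$.

(d) Conjugate the deleted part of $M(w)$ by $M(w)^{-1/2}$. The result is a matrix $E\succeq0$ with $\operatorname{tr}E\le m$, so $\det(I-E)\ge1-m$. The objective rises by at most $-m-\log(1-m)\le m^2$. ∎

### A.2 The solver (Lemma 2.6)

The case $k=0$ is trivial. For $k\ge1$, $t\ge1$ and $c\in[1,2]^k$, define on $z>0$
$$\Psi_{t,c}(z)=t\big(c^\top z-\log\det(B+M(z))\big)-\sum_i\log z_i .$$
This function is standard self-concordant and attains its minimum. With $X=(B+M(z))^{-1}$ and $Z=\operatorname{diag}(z)$,
$$\partial_i\Psi=t(c_i-x_i)-1/z_i,\qquad\nabla^2\Psi=t\big((a_i^\top Xa_j)^2\big)_{ij}+Z^{-2}\succeq Z^{-2}.$$
Let $\lambda$ be the Newton decrement. Since $|\partial_i\Psi|\le\lambda\sqrt{\partial_{ii}\Psi}$ and $z_ix_i\le1$,
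$$|tz_i(c_i-x_i)-1|\le\lambda\sqrt{t+1}. \tag{A.1}$$
By Fact 2.2, one Newton step takes $\lambda\le1/4$ to $\lambda\le1/9$. We alternate such steps with small changes of the parameters.

*Stage 1: finding the path.* Start with $t=1$, $z=\mathbf 1$ and $c=\mathbf 1+x(\mathbf 1)\in[1,2]^k$. The gradient is zero. Move $c$ linearly to $\mathbf 1$, changing each coordinate by at most $1/(24\sqrt k)$ per step.

When $\lambda\le1/9$, (A.1) gives $z_i\le3$. A change $\Delta c$ therefore raises the decrement by at most $\|Z\Delta c\|_2\le1/8$, keeping it below $1/4$. This stage takes $O(\sqrt k)$ steps.

*Stage 2: following the path.* Keep $c=\mathbf 1$, and replace $t$ by $(1+\kappa)t$, where $\kappa=1/(9\sqrt k)$. The Hessian increases, and the gradient becomes $(1+\kappa)\nabla\Psi+\kappa Z^{-1}\mathbf 1$. The new decrement is at most
$$(1+\kappa)/9+\kappa\sqrt k<1/4 .$$
After $O(\sqrt k\log(2k/\delta))$ steps, we have $t\ge2k/\delta$.

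*Stage 3: final centering.* Take $O(\log t)$ more Newton steps, so that $\lambda\le(t+1)^{-1/2}$. Then (A.1) gives $0\le z_i(1-x_i)\le2/t$ for each $i$, which proves (2.1).

Each step uses a constant number of products and inverses of matrices of order at most $k+d$. ∎

### A.3 The perturbation models of Section 6

It suffices to show that $-G_i'\le(G_i+1/n)/\sigma$.

*Offsets.* Here $\log(a_i^\top Xa_i)$ is a translate of $\xi_i$. For exponential and Laplace variables of scale $\sigma$, the density is at most $1/\sigma$ times the upper tail.

For a standard Gaussian with density $\varphi$ and upper tail $\bar\Phi$, we have $\varphi(x)\le(1+\max(x,0))\bar\Phi(x)$. Also $\varphi(x)\le1/n$ for $x\ge\sqrt{2\log n}$. Thus $\sigma=\min\{1,\,s/(1+\sqrt{2\log n})\}$ works.

*Entries.* Let $a=\bar a+\rho g$ and $E_y=\{x:\log(x^\top Xx)>y\}$. Then $G(y-t)=\Pr[e^{t/2}a\in E_y]$. Differentiating the density of $e^{t/2}a$ at $t=0$ gives
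$$-G'(y)=\tfrac12\,\mathbb E[\psi\,\mathbf 1_{\{a\in E_y\}}],\qquad\psi=\|g\|^2-d+\langle\bar a,g\rangle/\rho .$$
Take $R=C(\sqrt{d\log n}+\log n+\sqrt{\log n}/\rho)$ with a large absolute constant $C$. Gaussian and chi-squared tail bounds give $\mathbb E(\psi-R)_+\le R/n$. Hence $-G'\le(R/2)(G+1/n)$, and $\sigma=\min\{1,2/R\}$ works. ∎
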